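\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\Large\bf Sparsity Invariance in Fr\'echet Regression:\\[2mm]
When One Random Reference Point Suffices}
\vskip.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Variable selection for a response $Y$ in a metric space becomes a scalar problem if the covariates relevant to the distance $d(Y,y)$ do not depend on the reference point $y$. This \emph{sparsity invariance} is the basic assumption behind variable selection in additive Fr\'echet regression. We determine when it holds for almost every $y$ in two main classes of response spaces, without any model for the regression. On every complete connected real-analytic Riemannian manifold, the distance to almost every point has exactly the relevant covariates of $Y$ itself. On a complete, connected, locally finite complex of Euclidean or spherical simplices, this holds for all regressions if and only if geodesics do not branch. It therefore holds for unlabeled networks and fails for phylogenetic trees. Analyticity cannot be weakened to smoothness: we construct a $C^\infty$ metric on $\R^4$, arbitrarily close to the Euclidean one, and two distinct singular laws that give the same distance distribution at every point of a set of positive volume. In the positive cases, the conditional mean of one randomized scalar response almost surely depends on exactly the relevant covariates.
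\end{abstract}

\section{Introduction}

Directions, rotations, subspaces, covariance matrices, networks and trees are now common response variables. Such \emph{random objects} share little structure beyond a metric, and Fr\'echet regression (Petersen and M\"uller, 2019) relates them to covariates through distances alone. Variable selection in this setting was studied by Tucker, Wu and M\"uller (2023). Additive models were developed by Yang, Bhattacharjee, Xue and Li (2025) and by Choi, Song, M\"uller and Park (2026).

Yang et al.\ (2025) fix reference points, replace $Y$ by a difference of squared distances, and run a scalar selection method. For the output to be meaningful, the active set must not change with the reference point. They prove this, apart from finitely many subspaces, for additive signal-plus-noise models in spaces that embed isometrically in a Hilbert space. For other spaces they assume that the smallest set $A_y$ with $d(Y,y)\indep X\mid X_{A_y}$ is the same for all $y$. This leaves open which response spaces justify the assumption, and whether $A_y$ is then the active set of $Y$.

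In linear spaces, results of this kind have a long history. One random exponential weight detects a misspecified conditional mean (Bierens, 1990). One random projection separates two laws under a moment condition (Cuesta-Albertos, Fraiman and Ransford, 2007), and so does an analytic characteristic kernel evaluated at one random location (Chwialkowski et al., 2015). For a nonzero compactly supported function on $\R^D$, the centers at which all spherical means vanish form a proper algebraic set (Agranovsky and Quinto, 1996). These results rest on the fact that a nonzero analytic function has few zeros.

For general random objects, identification results use many reference points. Distance profiles at all points determine a law in spaces of strong negative type (Dubey, Chen and M\"uller, 2024), though not in all compact spaces (Davies, 1971). Zhang, Xue and Li (2024) use an ensemble of kernel functions for dimension reduction. Song and Zhang (2026) give examples in which finitely many prescribed reference points miss an effect. The Euclidean argument for a single random point does not carry over, because squared distance is not even differentiable across the cut locus.

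In this paper we answer both questions for analytic manifolds and for polyhedral spaces. On a complete connected real-analytic manifold, almost every reference point recovers the active set of $Y$, whatever the curvature, the topology or the joint law (Theorem~\ref{thm:analytic}). On a polyhedral space, this holds for all joint laws exactly when geodesics do not branch (Theorem~\ref{thm:poly}). Geodesics never branch on smooth manifolds, so one might expect the conclusion there too. We show that it fails for some $C^\infty$ metrics on $\R^4$ (Theorem~\ref{thm:smooth}). To our knowledge, these three statements are new.

The positive results are proved by localizing at the point where a growing ball first meets the effect of a covariate. A Remez inequality then spreads local vanishing from a set of centers of positive volume to an open set. On manifolds we finish with a support theorem of Mazzucchelli, Salo and Tzou (2023), which continues the work of Boman and Quinto (1987). On polyhedra we finish by induction over spaces of directions. The closest precedent for the negative result is the non-injective Radon transform with a smooth weight of Boman (1993). There the weight can be adjusted separately on every line, whereas here all the spheres must come from one metric.

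Section 2 fixes notation. Section 3 introduces the randomized response, and Section 4 states the main results. Section 5 applies them to common response spaces, and Section 6 concludes. All proofs are in the supplement.

\section{Preliminaries}

\textbf{Notation and Setup.} Let $(\Omega,d)$ be a complete separable metric space with a $\sigma$-finite Borel measure $\vol$. Let $Y$ be a random element of $\Omega$. The covariates $X=(X_1,\dots,X_p)$ may take values in arbitrary measurable spaces. We write $B(y,r)$ for a ball, $f_\#\nu$ for the image of a measure $\nu$, and $\|\nu\|$ for total variation. Define
\[
\cA=\{A: Y\indep X\mid X_A\},\qquad \cA_y=\{A: d(Y,y)\indep X\mid X_A\},
\]
where $A$ ranges over subsets of $\{1,\dots,p\}$. The smallest members of these families, when they exist, are the active set of $Y$ and the set $A_y$. Working with the families avoids any assumption on the design.

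\medskip\noindent
\textbf{Response Spaces.} Manifolds have finite dimension $D\ge1$ and no boundary, and $\vol$ is Riemannian volume. A \emph{polyhedral space} is a connected, locally finite simplicial complex of finite dimension $D\geq1$, complete in its length metric. Its simplices are all Euclidean ($\kappa=0$) or all spherical ($\kappa=1$), and are glued by isometries. One-dimensional complexes are regarded as Euclidean. Here $\vol$ is the sum of the volumes on the maximal simplices.

Geodesics \emph{branch} if two different shortest paths of equal length share a nontrivial initial segment. The \emph{bisector} of $z\ne z'$ is $\{y:d(y,z)=d(y,z')\}$.

\section{Methodology}

Subsection 3.1 explains which form of invariance can be hoped for. Subsection 3.2 reduces it to a property of the response space.

\subsection{Two Obstructions}

First, some reference points must be excluded. If $X_1=\pm1$ is a random sign and $Y=X_1\in\R$, then $A_0=\emptyset$, while $A_y=\{1\}$ for $y\ne0$. We therefore ask for invariance at almost every $y$.

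Second, the mean of the squared distance is not enough. On the circle of length $2\pi$, let $Y=0$ when $X_1=0$, and let $Y=\pm1$ with equal probability when $X_1=1$. For $|y|\le\pi$,
\[
\E[d^2(Y,y)-d^2(Y,0)\mid X_1]=y^2-2\pi\,(|y|-\pi+1)_+\,X_1 .
\]
Thus $X_1$ is active on one arc and inactive on the complementary arc. We therefore also randomize the function applied to the distance.

\subsection{A Randomized Scalar Response}

For $y\in\Omega$ and $\gamma>0$, let
\[
V_{y,\gamma}=\exp\{-\gamma d^2(Y,y)\},\qquad
\cA_{y,\gamma}=\{A:\E[V_{y,\gamma}\mid X]=\E[V_{y,\gamma}\mid X_A]\ \text{a.s.}\}.
\]
The proposal is to draw $(y,\gamma)$ once, from a law with a density and independently of the data, and to select variables for the conditional mean of $V_{y,\gamma}$.

\begin{definition}
A point $y$ is \emph{blind} for a finite signed Borel measure $\nu$ if $d(y,\cdot)_\#\nu=0$, that is, if $\nu(B(y,r))=0$ for all $r>0$. Let $Z(\nu)$ be the closed set of blind points. The space has the \emph{single-reference property} if $\vol Z(\nu)=0$ for every $\nu\ne0$.
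\end{definition}

\begin{theorem}[Reduction to One Scalar Response]\label{thm:reduce}
Suppose that $\Omega$ has the single-reference property, and let $(X,Y)$ have any joint law. Then, for almost every $y$, we have $\cA_y=\cA$, and $\cA_{y,\gamma}=\cA$ for all $\gamma$ outside a discrete subset of $(0,\infty)$ depending on $y$.
\end{theorem}

The conclusion is stronger than almost-everywhere invariance, because it identifies the common active set as that of $Y$. This set includes covariates that affect only the spread of $Y$.

\section{Theoretical Properties}

We establish the single-reference property for analytic manifolds in Subsection 4.1, characterize it for polyhedral spaces in Subsection 4.2, and show that it can fail for smooth metrics in Subsection 4.3. Subsection 4.4 concerns signal strength.

\subsection{Invariance on Analytic Manifolds}

\begin{theorem}[Analytic Manifolds]\label{thm:analytic}
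Every complete connected real-analytic Riemannian manifold has the single-reference property.
\end{theorem}

Only the metric is assumed analytic. The measure may be singular, may have no moments, and may be supported far from the reference point. On Euclidean spaces and round spheres, a monotone function of the distance is analytic everywhere, and the classical argument already gives the result. The content of Theorem~\ref{thm:analytic} is that an arbitrary cut locus does no harm.

\subsection{Invariance on Polyhedral Spaces}

\begin{theorem}[Polyhedral Spaces]\label{thm:poly}
For a polyhedral space, the following are equivalent.
\begin{itemize}
\item[(i)] The space has the single-reference property.
\item[(ii)] For every $(X,Y)$, the family $\cA_y$ is constant outside a set of volume zero.
\item[(iii)] No bisector has an interior point.
\item[(iv)] The space has curvature at least $\kappa$ in the sense of Alexandrov.
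\item[(v)] Geodesics do not branch.
\end{itemize}
\end{theorem}

The relations among (iii)--(v) follow from standard metric geometry. The main assertion is that they imply (i): if almost every reference point separates any two given \emph{points}, then almost every reference point separates any two given \emph{laws}.

\subsection{Failure on Smooth Manifolds}

\begin{theorem}[Smooth Counterexample]\label{thm:smooth}
For every $j\in\mathbb N$ and $\delta>0$ there is a $C^\infty$ Riemannian metric $g$ on $\R^4$ with the following properties. It equals the Euclidean metric $g_0$ outside a fixed ball, it satisfies $\|g-g_0\|_{C^j}<\delta$, and it admits a nonzero finite signed measure $\nu$ with compact support and $\vol Z(\nu)>0$.

Consequently, there is a regression with one binary covariate for which $A_y=\emptyset$ on a set of positive volume and $A_y=\{1\}$ on a nonempty open set.
\end{theorem}

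The measure constructed is carried by countably many segments. Products with Euclidean spaces show that the single-reference property can fail for complete smooth metrics in every dimension $D\ge4$. Thus the analyticity in Theorem~\ref{thm:analytic} cannot be replaced by smoothness, and the absence of branching is not sufficient outside the class of Theorem~\ref{thm:poly}.

\subsection{Signal Strength}

Selection consistency in high dimensions requires a lower bound on the active signals. For a bounded random variable $V$, put
\[
I_j(V)=\big\|\E[V\mid X]-\E[V\mid X_{-j}]\big\|_{L^2}.
\]
Let $I_j^*$ be the supremum of $I_j(f(Y))$ over $1$-Lipschitz functions $f$ with $|f|\le1$.

\begin{theorem}[Uniform Retention of Signal]\label{thm:signal}
Let $\Omega$ be compact with the single-reference property, and let $\Pi$ be a law for $(y,\gamma)$ with a density. For all $\delta,\eta>0$ there is $c=c(\Omega,\Pi,\delta,\eta)>0$ such that, for every $p$, every joint law of $(X,Y)$ and every $j$,
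\[
I_j^*\ge\delta\quad\Longrightarrow\quad \Pi\{I_j(V_{y,\gamma})\ge c\}\ge1-\eta .
\]
\end{theorem}

Suppose that $A\in\cA$ has $s$ elements, each with $I_j^*\ge\delta$. With probability at least $1-s\eta$, the scalar regression then has signal at least $c$ on every covariate in $A$, and zero on all others. The constant does not depend on $p$, but our proof does not make it explicit.

\section{Application to Common Response Spaces}

Homogeneous Riemannian manifolds are complete and analytic. The quotient of a Euclidean space by a group of coordinate permutations is polyhedral with nonnegative curvature. Geodesics branch in the tree space of Billera, Holmes and Vogtmann (2001) as soon as there are three binary topologies. Table~\ref{tab} collects the consequences.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Response space & Invariance & Theorem\\
\midrule
Spheres, flat tori, rotation groups & holds & \ref{thm:analytic}\\
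Grassmannians, planar Kendall shape spaces & holds & \ref{thm:analytic}\\
Positive definite matrices, affine-invariant metric & holds & \ref{thm:analytic}\\
Unlabeled weighted networks of fixed size & holds & \ref{thm:poly}\\
Surfaces of convex polytopes & holds & \ref{thm:poly}\\
Open books with at least three pages & fails & \ref{thm:poly}\\
Phylogenetic tree space & fails & \ref{thm:poly}\\
\bottomrule
\end{tabular}
\caption{Whether almost-everywhere sparsity invariance holds for all joint laws.}\label{tab}
\end{table}

\section{Conclusion}

On analytic manifolds and non-branching polyhedral spaces, sparsity invariance need not be assumed. One random reference point and one random bandwidth preserve the active set of the response. On branching polyhedral spaces, and for some smooth metrics, a random reference point can miss a covariate with positive probability.

These are identification results. The scalar regression function need not be additive, and the selection method applied to it needs its own design and smoothness conditions. We have not treated infinite-dimensional spaces or singular quotients such as the shape spaces of three-dimensional configurations. We also do not know whether Theorem~\ref{thm:smooth} has an analogue in dimension two or three.

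\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs of Theorems \ref{thm:reduce} and \ref{thm:signal}}

Write $L_\nu(y,\gamma)=\int e^{-\gamma d^2(z,y)}\,d\nu(z)$. If $y\notin Z(\nu)$, then $L_\nu(y,\cdot)$ is the Laplace transform of a nonzero measure, so its zeros in $(0,\infty)$ are isolated.

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Clearly $\cA\subset\cA_y\subset\cA_{y,\gamma}$. If $A\notin\cA$, there is a Borel set $B_0$ for which
\[
h=P(Y\in B_0\mid X)-P(Y\in B_0\mid X_A)
\]
is not almost surely zero. Put $\nu(B)=\E[h\,1_B(Y)]$. Then $\nu(B_0)=\E h^2>0$. Since $h$ is a function of $X$ orthogonal to all functions of $X_A$, the relation $A\in\cA_{y,\gamma}$ implies $L_\nu(y,\gamma)=\E[hV_{y,\gamma}]=0$. For $y$ outside the null set $Z(\nu)$, this happens only for isolated $\gamma$. There are finitely many sets $A$.
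\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
If $I_j^*\ge\delta$, choose an admissible $f$ with $I_j(f(Y))\ge\delta/2$. Let $h$ be $\E[f(Y)\mid X]-\E[f(Y)\mid X_{-j}]$ normalized in $L^2$, and define $\nu$ as above. Then
\[
\|\nu\|\le1,\qquad \int f\,d\nu\ge\delta/2,\qquad I_j(V_{y,\gamma})\ge|L_\nu(y,\gamma)|.
\]
If no $c$ works, we obtain such pairs $(f_i,\nu_i)$ with $\Pi\{|L_{\nu_i}|<1/i\}>\eta$. Along a subsequence, $f_i$ converges uniformly and $\nu_i$ converges weakly to a measure $\nu$, which is therefore nonzero. Now $L_{\nu_i}\to L_\nu$ pointwise, and $L_\nu\ne0$ almost surely under $\Pi$. Hence $\Pi\{|L_{\nu_i}|<1/i\}\to0$, a contradiction.
\end{proof}

\section{Propagation of Blindness}

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $E$ is a subset of positive measure of a convex body $B\subset\R^D$, and $P$ is a real polynomial of degree at most $k$, then
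\[
\sup_B|P|\le(4D|B|/|E|)^k\sup_E|P|.
\]

\begin{lemma}\label{lem:spread}
Let $\mu$ be a finite signed measure on a measurable space $W$. Let $b(y,z)$ be bounded and measurable in $z\in W$, holomorphic in $y$ on $\{y\in\mathbb C^D:|y|<(8D)^2\varrho\}$, real for real $y$, and uniformly bounded. Suppose that $\operatorname{Re}b\ge-\epsilon$ for some $\epsilon>0$. Let $B$ be the real ball $\{|y|<\varrho\}$.

If $b(y,\cdot)_\#\mu$ vanishes on $(-\infty,3\epsilon)$ for all $y$ in a set $E\subset B$ with $|E|\ge|B|/2$, then it vanishes on $(-\infty,\epsilon)$ for every $y\in B$.
\end{lemma}

\begin{proof}
Assume $\|\mu\|\le1$. For $\lambda>0$, put $F(y)=\int e^{-\lambda b(y,z)}d\mu(z)$. Then $|F|\le e^{\lambda\epsilon}$ on the complex ball, and $|F|\le e^{-3\lambda\epsilon}$ on $E$.

Let $R=8D$. By Cauchy's estimates on complex lines, the Taylor polynomial of degree $k$ differs from $F$ on $B$ by at most $e^{\lambda\epsilon}R^{-2k}$. The Remez inequality gives
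\[
\sup_B|F|\le R^ke^{-3\lambda\epsilon}+2R^{-k}e^{\lambda\epsilon}.
\]
Choose $k$ with $R^k\le e^{2\lambda\epsilon}<R^{k+1}$. Then $\sup_B|F|\le(1+2R)e^{-\lambda\epsilon}$.

Fix $y\in B$, and let $\sigma=b(y,\cdot)_\#\mu$. The function
\[
G(\lambda)=\int_{(-\infty,\epsilon)}e^{\lambda(\epsilon-t)}\,d\sigma(t)
\]
is entire of exponential type. It is bounded on the closed left half-plane, and the preceding estimate bounds it on the positive axis. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, it is bounded and hence constant. It tends to zero as $\lambda\to-\infty$. Thus $G=0$, and $\sigma$ vanishes on $(-\infty,\epsilon)$.
\end{proof}

\noindent\textbf{Localization.} Closed balls are compact in the spaces of Theorems~\ref{thm:analytic} and~\ref{thm:poly}. Let $\nu\ne0$ have support $S$, and put $\rho=d(\cdot,S)$. Suppose that $y_0$ has a unique nearest point $z_0\in S$, and let $W$ be an open neighborhood of $z_0$. Let $\varphi$ be continuous and strictly increasing on the range of $d$, and set
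\[
b(y,z)=\varphi(d(y,z))-\varphi(\rho(y_0)).
\]
Since $d(y_0,S\setminus W)>\rho(y_0)$, there is $\epsilon>0$ such that $b(y,z)\ge3\epsilon$ for $z\in S\setminus W$ and $y$ near $y_0$. Therefore
\begin{equation}\label{eq:loc}
\begin{gathered}
b(y_0,\cdot)\ge0\ \text{ on }S,\\
b(y,\cdot)_\#(\nu|_W)=0\ \text{ on }(-\infty,3\epsilon)\quad\text{for all blind $y$ near $y_0$.}
\end{gathered}
\end{equation}

Suppose in addition that $b$ is real-analytic near $(y_0,z_0)$ and that $y_0$ is a density point of $Z(\nu)$. Choose $W$ so small that $b$ extends holomorphically in $y$, uniformly for $z\in W$. For small $\varrho$, Lemma~\ref{lem:spread} applies on $S\cap W$ in coordinates centered at $y_0$. It gives
\begin{equation}\label{eq:open}
b(y,\cdot)_\#(\nu|_W)=0\ \text{ on }(-\infty,\epsilon)\quad\text{for \emph{all} $y$ near $y_0$.}
\end{equation}

\begin{lemma}\label{lem:inside}
If $y_0$ is a density point of $Z(\nu)$, and $\Omega$ is a real-analytic Riemannian manifold near $y_0$, then $y_0\notin S$.
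\end{lemma}

\begin{proof}
Otherwise take $z_0=y_0$ and $\varphi(d)=d^2$. By \eqref{eq:open}, all sufficiently small balls centered near $y_0$ have $\nu$-measure zero. For continuous $f$ supported near $y_0$, Fubini's theorem gives
\begin{equation}\label{eq:avg}
0=r^{-D}\int f(y)\,\nu(B(y,r))\,d\vol(y)\longrightarrow c_D\int f\,d\nu\qquad(r\to0),
\end{equation}
where $c_D>0$. Thus $\nu$ vanishes near $y_0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:analytic}}

For $D=1$ the manifold is a line or a circle, and Theorem~\ref{thm:poly} applies. Let $D\ge2$. We use three known results.
\begin{itemize}
\item[(a)] The function $\rho$ is locally semiconcave off $S$ (Mantegazza and Mennucci, 2003). By Alexandrov's theorem, it has a second-order expansion at almost every point off $S$.
\item[(b)] If $y$ is in the cut locus of $z$ and $f=d^2(\cdot,z)$, then the quotient
\[
\{f(\exp_yv)+f(\exp_y(-v))-2f(y)\}/|v|^2
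\]
is unbounded below as $v\to0$ (Cordero-Erausquin, McCann and Schmuckenschl\"ager, 2001, Proposition 2.5).
\item[(c)] Let $b(y,z)$ be real-analytic on a product $U\times W'$ of open subsets of $\R^D$. Assume that $\partial_zb\neq0$, that $\partial_y\partial_zb$ is invertible, and that $z\mapsto\partial_yb(y,z)$ is injective for each $y$. Let $b(y_0,z_0)=0$, and let $\mu$ be a compactly supported distribution on $W'$ that vanishes on $\{b(y_0,\cdot)<0\}$. If $b(y,\cdot)_\#\mu$ vanishes on a fixed neighborhood of $0$ for all $y$ near $y_0$, then $\mu=0$ near $z_0$. This is a special case of Mazzucchelli, Salo and Tzou (2023, Theorem 1.8).
\end{itemize}

Suppose that $\vol Z(\nu)>0$. By Lemma~\ref{lem:inside} and (a), there is a density point $y_0\notin S$ of $Z(\nu)$ at which $\rho$ has a second-order expansion. Let $z_0$ be a nearest point of $S$. The function $d^2(\cdot,z_0)$ is at least $\rho^2$, with equality at $y_0$. By (b), $y_0$ is not in the cut locus of $z_0$. The two functions have the same gradient at $y_0$, so
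\[
z_0=\exp_{y_0}\{-\rho(y_0)\nabla\rho(y_0)\}.
\]
In particular, the nearest point is unique.

Take $\varphi(d)=d^2$. Near $(y_0,z_0)$, the function $b$ is analytic, $\partial_zb\ne0$, and $\nabla_yb=-2\exp_y^{-1}z$ is a diffeomorphism in $z$. Choose $W'$ in this region and $W$ with compact closure in $W'$. By \eqref{eq:loc} and \eqref{eq:open}, result (c) applies to $\nu|_W$. Hence $\nu=0$ near $z_0$, contradicting $z_0\in S$.\qed

\section{Proof of Theorem \ref{thm:poly}}

Each point has a neighborhood isometric to a ball about the apex of the $\kappa$-cone over its space of directions, which is a finite spherical complex (Bridson and Haefliger, 1999, Chapter I.7). We also use the following facts. For (a) and (b), see Burago, Gromov and Perelman (1992) and Alexander, Kapovitch and Petrunin (2024).
\begin{itemize}
\item[(a)] Condition (iv) holds if and only if all maximal simplices have dimension $D$, links of simplices of codimension one have at most two points, links in higher codimension are connected, and links in codimension two have diameter at most $\pi$.
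\item[(b)] Under (iv), geodesics do not branch, and the diameter is at most $\pi$ if $\kappa=1$. Every space of directions has at most two points if $D=1$. If $D\geq2$, it is a polyhedral space of dimension $D-1$ and diameter at most $\pi$ that satisfies (iv).
\item[(c)] Under (iv), the tangent cones at the interior points of a shortest path are all isometric (Petrunin, 1998).
\end{itemize}

\noindent\textbf{The elementary implications.} Theorem~\ref{thm:reduce} gives (i)$\Rightarrow$(ii). Suppose that the bisector of $z,z'$ has an interior point, and let a binary covariate decide whether $Y=z$ or $Y=z'$. Then $A_y=\emptyset$ on the bisector and $A_y=\{1\}$ near $z$. This proves (ii)$\Rightarrow$(iii). Fact (b) gives (iv)$\Rightarrow$(v).

For (v)$\Rightarrow$(iii), let $y$ be interior to the bisector of $z,z'$. Let $y'$ be a nearby point on a shortest path from $y$ to $z$. Then $d(y',z')=d(y',z)=d(y,z')-d(y,y')$. The segment from $y$ to $y'$ therefore extends to shortest paths to both $z$ and $z'$, so geodesics branch.

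\medskip\noindent\textbf{(iii)$\Rightarrow$(iv).} Suppose that the link of a simplex contains a nonempty open set at distance at least $\pi$ from each of two points $\zeta\ne\zeta'$. From an interior point of the simplex, move the same short distance in the normal directions $\zeta$ and $\zeta'$. By the cone distance formula, the two resulting points are equidistant from all nearby points whose normal direction lies in the open set. This contradicts (iii).

Hence every nonempty link either is connected with diameter at most $\pi$, or consists of exactly two points. A connected complex with this property has all maximal simplices of the same dimension. Indeed, by induction on the dimension this holds in the link of each vertex, and adjacent vertices share a maximal simplex. Fact (a) now gives (iv).

\medskip\noindent\textbf{(iv)$\Rightarrow$(i).} We use induction on $D$. It starts from spaces with one or two points and counting measure, where (i) is immediate.

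Suppose that $\nu\ne0$ and $\vol Z(\nu)>0$. By Rademacher's theorem, there is a density point $y_0$ of $Z(\nu)$, interior to a $D$-simplex, at which $\rho$ is differentiable. By Lemma~\ref{lem:inside}, $R_0=\rho(y_0)>0$. Every shortest path from $y_0$ to $S$ starts in the direction $-\nabla\rho(y_0)$. Since geodesics do not branch, there is only one such path. Call it $\Gamma$, and call its endpoint $z_0$. If $\kappa=1$, then $R_0<\pi$, because $y_0$ does not maximize $\rho$.

\emph{Step 1: polar coordinates.} Let $\Sigma$ be the space of directions at $z_0$, and let $\xi_0$ be the direction of $\Gamma$. By (c), every point of $\Gamma\setminus\{z_0\}$ has a neighborhood isometric to a ball in the model space of curvature $\kappa$. The conical chart at $z_0$ therefore continues along $\Gamma$ as a local isometry. It identifies a thin neighborhood of $\Gamma$ with a neighborhood of the segment from the apex to $(R_0,\xi_0)$ in the $\kappa$-cone over $\Sigma$.

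In each space, this path is the only shortest path between its endpoints. By the Arzel\`a--Ascoli theorem, shortest paths with nearby endpoints stay in the identified neighborhoods. Thus the cone distance formula holds for $y=(R,\xi)$ near $y_0$ and $z=(u,\zeta)$ in a small ball $W$ about $z_0$.

Write $\alpha=d_\Sigma(\xi,\zeta)$. Take $\varphi(d)=d^2$ if $\kappa=0$, and $\varphi(d)=-\cos d$ if $\kappa=1$. The formula becomes
\[
b(y,z)=\varphi(R)-\varphi(R_0)+\langle n(R),q_\xi(z)\rangle,
\]
where
\[
\begin{array}{lll}
n(R)=(1,-2R), & q_\xi(z)=(u^2,\ u\cos\alpha) & \text{if }\kappa=0,\\[1mm]
n(R)=(\cos R,-\sin R), & q_\xi(z)=(1-\cos u,\ \sin u\cos\alpha) & \text{if }\kappa=1.
\end{array}
\]
In both cases $b$ is entire in $R$, and $n(R_0),n'(R_0)$ are linearly independent.

\emph{Step 2: propagation along rays.} Take $\epsilon$ from \eqref{eq:loc}. For small $\varrho$, blind points fill more than half of the product set $\{|R-R_0|<\varrho,\ d_\Sigma(\xi,\xi_0)<\varrho\}$. By Fubini's theorem, there is a set $\Xi\subset\Sigma$ of positive measure such that, for each $\xi\in\Xi$, at least half of these $R$ give blind points. Apply Lemma~\ref{lem:spread} in the single variable $R$. For $\xi\in\Xi$ and all $|R-R_0|<\varrho$, the measure $b((R,\xi),\cdot)_\#(\nu|_W)$ vanishes on $(-\infty,\epsilon)$.

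\emph{Step 3: passage to $\Sigma$.} We use the moment argument of Strichartz (1982). Fix $\xi\in\Xi$, and let $\sigma=(q_\xi)_\#(\nu|_W)$, a compactly supported measure on $\R^2$. Use the coordinates $q_1=\langle n(R_0),q\rangle$ and $q_2=\langle n'(R_0),q\rangle$.

For small $x$, the vector $n(R_0)+xn'(R_0)$ is a multiple of some $n(R)$, with $R$ near $R_0$ and factor near one. By Step 2,
\[
\int f(q_1+xq_2)\,d\sigma=0
\]
for every smooth $f$ that vanishes on $[\epsilon/4,\infty)$. Differentiating $k$ times at $x=0$ gives $\int q_2^kf^{(k)}(q_1)\,d\sigma=0$. Every function in this class is the $k$th derivative of another one. By the Weierstrass theorem, $\sigma=0$ on $\{q_1<\epsilon/4\}$.

There is $u_0>0$, independent of $\xi$, such that this half-plane contains $q_\xi(z)$ whenever $u\le u_0$. Moreover, $q_\xi(z)$ determines $u$, and it determines $\alpha$ when $u>0$. Therefore $\nu(\{z_0\})=0$, and for every Borel set $I\subset(0,u_0]$, each point of $\Xi$ is blind for the measure
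\[
\nu_I(E)=\nu\{(u,\zeta):u\in I,\ \zeta\in E\}
\]
on $\Sigma$. By (b) and the induction hypothesis, $\nu_I=0$ for all $I$. Hence $\nu=0$ near $z_0$, a contradiction.\qed

\section{Proof of Theorem \ref{thm:smooth}}

We place measures on segments and surround each segment by a thin perturbation of the metric, called a lens. A finite combination of such measures reproduces, in its ball masses, one Fourier mode of high transverse frequency. Any smooth error becomes a sum of such modes after a change on a small set of reference points, as in Menshov's correction theorem. An iteration of Nash type then removes the error.

Constants $C_j$ depend on an order of differentiation but not on the parameters $m,N$ below. Constants $C_m,c_m$ may depend on $m$. Throughout, $m\ge100$ is an integer and $N$ is sufficiently large in terms of $m$. We allow complex measures until the last step.

\subsection{Coordinates and Lenses}

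For $a=(b,c,s)\in\R^3$ near zero, let $z_a(t)=(t,0,b+ct,s)$. All measures will be carried by segments $z_a([-2,2])$. We call $s$ the \emph{height} of the segment. Let $x^\parallel$ be the orthonormal coordinate along the line $z_a$, and put
\[
x^\perp=\big(x_2,\ (x_3-b-cx_1)/\sqrt{1+c^2},\ x_4-s\big).
\]

For reference points with $y_2>0$, use the coordinates
\[
v=y_3/y_2,\qquad (w_1,w_2,w_3)=(1,y_1,y_4)/y_2 .
\]
Fix small closed cubes $Q\subset\operatorname{int}Q^+$ in these coordinates, centered at the point $y=(-5,1,0,0)$. Fix a smooth cutoff $\vartheta$ that equals $1$ on $Q$ and is supported in the interior of $Q^+$.

For $y\in Q^+$, the function $t\mapsto|y-z_a(t)|$ has positive derivative on $[-4,4]$. For $|t|\le3$, put $r(y,t)=|y-z_0(t)|$, and define $t_a$ and $G_a$ by
\[
|y-z_a(t_a)|=r(y,t),\qquad G_a=\frac{|y^\perp|}{\langle z_a(t_a)-y,\ z_a'\rangle}>0 .
\]
Both are smooth in $(a,y,t)$, and $t_0=t$. The normalized ball masses of a measure $\mu$ are
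\[
\cD\mu(y,t)=\mu\big(B(y,r(y,t))\big)/G_0(y,t).
\]

Let $H$ be a real function on $S^2$ with $\|H\|_{C^j}\le C_jN^{2j}$ for all $j$, and set
\[
\Phi(\theta_0,e)=\max_{\theta\in S^2}\{\langle\theta_0,\theta\rangle+eH(\theta)\},\qquad |e|\le N^{-5}.
\]
The maximizer is the unique fixed point of the contraction
\[
\theta\mapsto\frac{\theta_0+e\nabla H(\theta)}{|\theta_0+e\nabla H(\theta)|}.
\]
If $\theta$ is measured in units of $N^{-2}$ and $(\theta_0,e)$ in units of $N^{-4}$, this map has derivatives bounded uniformly in $N$. By the implicit function theorem, the derivatives of $\Phi$ of order $j$ are at most $C_jN^{4j}$. Also $\Phi(\theta_0,0)=1$ and $\partial_e\Phi(\theta_0,0)=H(\theta_0)$.

Let $\ell=N^{-11}$ and $|\varepsilon|\le N^{-m/5}$. For $u\in\R^3$ with $|u|\ge\ell/2$, put
\[
\phi(u)=|u|\,\Phi(u/|u|,\varepsilon/|u|)=\max_{\theta\in S^2}\{\langle u,\theta\rangle+\varepsilon H(\theta)\}.
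\]
Its gradient is the maximizer, so $|\nabla\phi|=1$. Fix a smooth $\zeta$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, and let
\[
\tilde\phi(u)=|u|+\zeta(|u|/\ell)\{\phi(u)-|u|\}.
\]
The metric $|\nabla\tilde\phi|^2|du|^2$ is Euclidean outside the shell $\ell/2\le|u|\le\ell$. In this metric, $\tilde\phi$ has unit gradient and all its gradient lines start at $0$. It is therefore the distance from $0$.

The \emph{lens} with data $(a,H,\varepsilon)$ is the perturbation
\[
\zeta_1(x_1)\,\{|\nabla\tilde\phi(x^\perp)|^2-1\}\,|dx^\perp|^2
\]
of $g_0$, where $\zeta_1$ is a fixed cutoff equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. The bounds on $\Phi$ give
\begin{equation}\label{eq:size}
\|\text{lens}\|_{C^j}\le C_jN^{-m/5+15(j+2)} .
\end{equation}

Call a system of segments and lenses \emph{separated} if the height of each lens of radius $\ell$ differs by more than $2\ell$ from the height of every other segment. The lenses then have disjoint supports. Suppose that $g$ is $g_0$ plus a separated system of lenses, and that $g$ is smooth and sufficiently close to $g_0$ in $C^3$. We claim that
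\begin{equation}\label{eq:dist}
d_g^2(y,z)=(y^\parallel-z^\parallel)^2+\phi(y^\perp)^2,\qquad y\in Q^+,\quad z\in z_a([-2,2]),
\end{equation}
where $\phi$ belongs to the lens of that segment, and $\phi(u)=|u|$ if it has none.

Indeed, the right side is the squared length of the geodesic from $z$ to $y$ in the product metric $(dx^\parallel)^2+|\nabla\tilde\phi|^2|dx^\perp|^2$. This geodesic is $C^1$-close to a straight segment, so along it $|x_4-s|\le x_2$ and $|x_1-z_1|\le10x_2$. It therefore leaves its own lens while $\zeta_1=1$. It misses every other lens, because a lens of radius $\ell'$ and height $s'$ lies in $\{|x_2|\le\ell',\ |x_4-s'|\le\ell'\}$. Hence it is a geodesic of $g$, of length less than $10$. It minimizes, because a sufficiently $C^3$-small perturbation of $g_0$ supported in a fixed ball has injectivity radius greater than $10$.

Until the last step, we compute $\cD\mu$ from formula \eqref{eq:dist}.

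\subsection{Reproducing One Fourier Mode}

Regard $Q^+\times[-3,3]$ as a subset of the torus $\mathbb T^5=(\R/2\pi\mathbb Z)^5$ with coordinates $(v,w,t)$. For $k\in\mathbb Z$ and $\omega\in\mathbb Z^4$, let
\[
E_{k,\omega}=\exp\{i(kv+\omega_1w_1+\omega_2w_2+\omega_3w_3+\omega_4t)\}.
\]
Set $\beta=1/40$ and $K_m=40m$, and define
\[
\|f\|_{K,N}=\sum_{k,\omega}|\hat f(k,\omega)|\Big(1+\frac{|k|}N+\frac{|\omega|}{N^\beta}\Big)^K .
\]
This norm is submultiplicative, dominates the supremum norm, and decreases in $N$. Integration by parts in the Fourier coefficients gives
\begin{equation}\label{eq:wiener}
\|f\|_{K,N}\le C_KN^{5\beta}\max_{j\le K+6}N^{-\beta j}\|f\|_{C^j}.
\end{equation}

\begin{lemma}\label{lem:mode}
Let $\chi(t)$ be supported in $[-T,T]\subset[-2,2]$, with $\|\chi\|_{C^j}\le C_jN^{\beta j}$. Let $N\le|k|\le N^2$, $|\omega|\le N^{2\beta}$ and $0\le s\le2/N$. There is a measure $\mu_{k,\omega}$ of total mass zero, carried by finitely many segments with lenses, such that:
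\begin{itemize}
\item[(i)] the segments have $|a|\le CN^{-1+2\beta}$, and their heights lie in $[s,s+N^{-10}]$ at mutual distances at least $c_mN^{-10}$;
\item[(ii)] $\|\mu_{k,\omega}\|\le C_mN^{m/5}$, and $\cD\mu_{k,\omega}=0$ for $|t|\ge T+N^{-\beta}$;
\item[(iii)] for all $K\le K_{m+1}$ and $N'\ge N$,
\[
\|\vartheta\,(\cD\mu_{k,\omega}-\chi E_{k,\omega})\|_{K,N'}\le C_mN^{-1+9\beta}\|E_{k,\omega}\|_{K,N'} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $a=(-\omega_1/k,-\omega_2/k,s)$. The phase
\[
\Theta=\frac{k(y_3-b-cy_1)+\omega_3(y_4-s)}{y_2}=kv+\omega_1w_1+\omega_2w_2+\omega_3w_3-\omega_3sw_1
\]
depends only on the direction $y^\perp/|y^\perp|$. Let $H$ be $\cos\Theta$ or $\sin\Theta$, multiplied by a fixed cutoff on $S^2$ that equals $1$ where $\theta_1\ge1/2$ and $0$ where $\theta_1\le1/4$.

Put the measure $\chi(\tau)e^{i\omega_4\tau}d\tau$ on the segment with parameter $a+(0,0,\sigma)$, and give this segment a lens with data $H,\varepsilon$. The mass of the ball $B(y,r(y,t))$ is
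\[
\Psi(\sigma,\varepsilon,y,t)=\int_{-\infty}^{t'}\chi(\tau)e^{i\omega_4\tau}\,d\tau ,
\]
where $t'$ is the parameter near $t$ at which the right side of \eqref{eq:dist} equals $r(y,t)^2$. The derivatives of $t'$ of order $j$ are $O(N^{4j})$, so those of $\Psi$ are $O(N^{5j})$. Differentiating \eqref{eq:dist} gives
\[
\partial_\varepsilon\Psi(0,0,y,t)=-G_a\,H\,\chi(t_a)e^{i\omega_4t_a}.
\]

Fix an integer $J\geq2$. Choose nodes $(\sigma_l,\varepsilon_l)\in[0,1]^2$ and real weights $c_l$ such that
\[
\sum_lc_lP(\sigma_l,\varepsilon_l)=\partial_2P(0,0)
\]
for every polynomial $P$ of degree less than $J$. Sufficiently many generic nodes admit such weights. We use one set of nodes for the cosine and another for the sine, with all the $\sigma_l$ distinct. Note that $\sum_lc_l=0$ for each set.

For each of the two choices of $H$, add the measures with $(\sigma,\varepsilon)=(N^{-10}\sigma_l,N^{-m/5}\varepsilon_l)$, using the coefficients $-N^{m/5}c_l$. By Taylor's theorem, the resulting ball masses differ from $-\partial_\varepsilon\Psi(0,0,\cdot,\cdot)$ by
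\[
O\big(N^{m/5-10J+5(J+j)}\big)\quad\text{in }C^j .
\]
Choose $J=J(m)$ so that this is $O(N^{-1})$ for $j=K_{m+1}+6$.

Let $\mu_{k,\omega}$ be the cosine combination plus $i$ times the sine combination. Then (i) holds. So does (ii), because $|t'-t|\le N^{-\beta}$ and the weights sum to zero. Up to an error $O(N^{-1})$ in $C^{K_{m+1}+6}$,
\[
\cD\mu_{k,\omega}-\chi E_{k,\omega}
=E_{k,\omega}\Big\{\frac{G_a}{G_0}\,\chi(t_a)\,e^{i\omega_4(t_a-t)-i\omega_3sw_1}-\chi(t)\Big\}.
\]
In every $C^j$, the functions $t_a-t$ and $G_a/G_0-1$ are $O(|a|)$, and the exponent is $O(N^{-1+4\beta})$. The expression in braces is therefore $O(N^{-1+4\beta+\beta j})$ in $C^j$. Now \eqref{eq:wiener} and submultiplicativity give (iii).
\end{proof}

\subsection{One Correction Step}

\begin{lemma}\label{lem:step}
Let $\eta=\beta/m$ and $N'=N^{1+1/m}$. Let $e$ be a smooth function on $\mathbb T^5$ that vanishes for $T\le|t|\le\pi$, where $1\le T\le3/2$. For $N$ above a threshold depending only on $m$, there are a smooth function $e'$ and a measure $\mu$ of total mass zero such that:
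\begin{itemize}
\item[(i)] $\mu$ is carried by a finite separated system of segments with lenses, with heights in $[1.1/N,\,1.9/N]$;
\item[(ii)] $e'=e+\cD\mu$ on $Q'\times[-3,3]$, where $Q'\subset Q$ is closed and $|Q\setminus Q'|\le CN^{-\eta}$;
\item[(iii)] $e'$ vanishes for $T+2N^{-\beta}\le|t|\le\pi$;
\item[(iv)] $\|\mu\|\le N^{m/5+1}\|e\|_{0,N}$, and
\[
\|e'\|_{K,N'}\le N^{-1/2}\|e\|_{K,N}\qquad\text{for }K\in\{K_m,K_{m+1}\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $e=e_1+e_2$, where $e_1$ contains the modes with $|k|/N+|\omega|/N^\beta\le N^\eta$. On each remaining mode, replacing $N$ by $N'$ multiplies the weight by at most $(2N^{-\eta})^K$. Since $K\eta\ge1$,
\begin{equation}\label{eq:tail1}
\|e_2\|_{K,N'}\le C_mN^{-1}\|e\|_{K,N}.
\end{equation}

Fix $\psi_0\in C_c^\infty(-1,1)$ with integral $2\pi$. Let $\psi$ be the $2\pi$-periodic function equal to $1-N^\eta\psi_0(N^\eta u)$ on $[-\pi,\pi]$. It has mean zero, and
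\[
|\hat\psi(l)|\le C_j(1+|l|N^{-\eta})^{-j}\quad\text{for all }j.
\]
Put $P=\lceil2N^{1+\eta}\rceil$ and $Q'=\{y\in Q:\psi(Pv)=1\}$. Then $|Q\setminus Q'|\le CN^{-\eta}$.

Write $\psi(Pv)=\psi_1+\psi_2$, where $\psi_1$ contains the terms with $0<|l|\le N^{2\eta}$. The decay of the coefficients gives
\begin{equation}\label{eq:tail2}
\|\psi_1\|_{0,N}\le CN^\eta,\qquad \|\psi_2\|_{K,N'}\le C_mN^{-1}.
\end{equation}
Hence $e_1\psi_1=\sum\alpha_{k,\omega}E_{k,\omega}$, with $\sum|\alpha_{k,\omega}|\le CN^\eta\|e\|_{0,N}$. Every mode in this sum satisfies $N\le|k|\le N'$ and $|\omega|\le (N')^\beta$. There are at most $N^2$ such modes, and each has $\|E_{k,\omega}\|_{K,N'}\le3^K$.

Choose $\chi$ equal to $1$ on $[-T,T]$ and supported in $|t|\le T+N^{-\beta}$, with the bounds required in Lemma~\ref{lem:mode}. Apply that lemma to each mode, using values $s\in[1.2/N,1.8/N]$ spaced $N^{-4}$ apart. Since $\ell=N^{-11}$, the resulting system is separated. Put
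\[
\mu=-\sum\alpha_{k,\omega}\mu_{k,\omega},\qquad
e'=\chi e_2+\chi e_1\psi_2+\vartheta\,(\chi e_1\psi_1+\cD\mu).
\]
On $Q'$ we have $\psi_1+\psi_2=1$ and $\vartheta=1$. Together with $\chi e=e$, this proves (ii). Properties (i) and (iii), and the bound on $\|\mu\|$, follow from Lemma~\ref{lem:mode}.

By \eqref{eq:wiener}--\eqref{eq:tail2} and Lemma~\ref{lem:mode}(iii),
\[
\|e'\|_{K,N'}\le C_m\big(N^{-1+5\beta}+N^{-1+9\beta+\eta}\big)\|e\|_{K,N}.
\]
Both exponents are at most $-3/4$, which proves (iv) for large $N$.
\end{proof}

\subsection{The Iteration}

We may assume $j\ge3$. Choose $m_0\ge100$ with $-m_0/5+15(j+2)\le-1$. For each $m\ge m_0$, choose a threshold $N_m$ above which Lemma~\ref{lem:step} holds and $N^{1/m}\ge4$. Increase the thresholds so that
\begin{equation}\label{eq:sum}
\sum_{m\ge m_0}\ \sum_{i\ge0}N_m^{-(\beta/m)(1+1/m)^i}
\end{equation}
is as small as needed below.

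Take a real nonzero $F\in C_c^\infty(-1,1)$. Let $\nu_0$ be the measure $F'(t)\,dt$ on the segment $z_0$, with no lens. Put $e=\vartheta\,\cD\nu_0=\vartheta F/G_0$. Start with $m=m_0$, $N=N_{m_0}$ and $T=1$. After multiplying $F$ by a small constant, we have
\begin{equation}\label{eq:inv}
\|e\|_{K_m,N}\le N^{-m/4}.
\end{equation}

Apply Lemma~\ref{lem:step} repeatedly, each time replacing $(e,N,T)$ by $(e',N',T+2N^{-\beta})$. Since $(N')^{m/2}=N^{m/2+1/2}$, the finite quantity $N^{m/2}\|e\|_{K,N}$ does not increase, for both $K=K_m$ and $K=K_{m+1}$. Thus \eqref{eq:inv} persists. After finitely many steps, we also have
\[
N\ge N_{m+1},\qquad \|e\|_{K_{m+1},N}\le N^{-(m+1)/4}.
\]
At that point replace $m$ by $m+1$ and continue. The smallness of \eqref{eq:sum} keeps $T\le3/2$ throughout.

The ranges of heights used at different steps are separated from each other and from zero, because $N'\ge4N$. The whole system is therefore separated. Let $g$ be $g_0$ plus all the lenses. The lenses of one step have disjoint supports, $N$ grows at least geometrically, and $m\to\infty$. By \eqref{eq:size}, the sum converges in $C^i$ for every $i$. By the choice of $m_0$, its $C^j$ norm is at most $C_j/N_{m_0}$. So $g$ is smooth and as close to $g_0$ as required, and \eqref{eq:dist} is valid.

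By \eqref{eq:inv}, the measure $\mu$ added at each step has $\|\mu\|\le N^{m/5+1-m/4}\le N^{-1}$. Hence
\[
\nu=\operatorname{Re}\Big(\nu_0+\sum_{\text{steps}}\mu\Big)
\]
is a finite, compactly supported signed measure of total mass zero. It is nonzero, because its restriction to the segment of height zero is $\nu_0$.

The intersection $Z$ of all the sets $Q'$ has positive volume, again by the smallness of \eqref{eq:sum}. The errors tend to zero uniformly, so $\cD\nu=0$ on $Z\times[-3,3]$. For $y\in Z$, a ball of radius less than $r(y,-3)$ misses all the segments, and a ball of radius greater than $r(y,3)$ contains them all. Thus $Z\subset Z(\nu)$.

Finally, let $X_1$ be a random sign, and let the two conditional laws of $Y$ be the normalized positive and negative parts of $\nu$. Then $A_y=\emptyset$ on $Z(\nu)$, and $A_y=\{1\}$ on its open complement. The complement is nonempty, since otherwise \eqref{eq:avg}, which is valid for smooth metrics, would give $\nu=0$.\qed

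\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agranovsky, M. L. and Quinto, E. T. (1996). Injectivity sets for the Radon transform over circles and complete systems of radial functions. \emph{J. Funct. Anal.} 139.
\item Alexander, S., Kapovitch, V. and Petrunin, A. (2024). \emph{Alexandrov Geometry: Foundations}. American Mathematical Society.
\item Bierens, H. J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58.
\item Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.} 27.
\item Boman, J. (1993). An example of non-uniqueness for a generalized Radon transform. \emph{J. Anal. Math.} 61.
\item Boman, J. and Quinto, E. T. (1987). Support theorems for real-analytic Radon transforms. \emph{Duke Math. J.} 55.
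\item Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.
\item Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.
\item Burago, Yu., Gromov, M. and Perelman, G. (1992). A. D. Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys} 47.
\item Choi, C., Song, W., M\"uller, H.-G. and Park, B. U. (2026). Additive Fr\'echet regression for random objects. arXiv:2611.26614.
\item Chwialkowski, K., Ramdas, A., Sejdinovic, D. and Gretton, A. (2015). Fast two-sample testing with analytic representations of probability measures. \emph{Adv. Neural Inf. Process. Syst.} 28.
\item Cordero-Erausquin, D., McCann, R. J. and Schmuckenschl\"ager, M. (2001). A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Invent. Math.} 146.
\item Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.} 20.
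\item Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. \emph{Mathematika} 18.
\item Dubey, P., Chen, Y. and M\"uller, H.-G. (2024). Metric statistics: exploration and inference for random objects with distance profiles. \emph{Ann. Statist.} 52.
\item Mantegazza, C. and Mennucci, A. C. (2003). Hamilton--Jacobi equations and distance functions on Riemannian manifolds. \emph{Appl. Math. Optim.} 47.
\item Mazzucchelli, M., Salo, M. and Tzou, L. (2023). A general support theorem for analytic double fibration transforms. arXiv:2306.05906.
\item Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47.
\item Petrunin, A. (1998). Parallel transportation for Alexandrov space with curvature bounded below. \emph{Geom. Funct. Anal.} 8.
\item Song, Z. and Zhang, Z. (2026). Causal inference in metric spaces via distance profiles. arXiv:2610.33491.
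\item Strichartz, R. S. (1982). Radon inversion---variations on a theme. \emph{Amer. Math. Monthly} 89.
\item Tucker, D. C., Wu, Y. and M\"uller, H.-G. (2023). Variable selection for global Fr\'echet regression. \emph{J. Amer. Statist. Assoc.} 118.
\item Yang, H., Bhattacharjee, S., Xue, L. and Li, B. (2025). Variable selection for additive global Fr\'echet regression. arXiv:2509.13685.
\item Zhang, Q., Xue, L. and Li, B. (2024). Dimension reduction for Fr\'echet regression. \emph{J. Amer. Statist. Assoc.} 119.
\end{list}
}

\end{document}
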